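# Lipschitz regularity of parametric low-rank approximation without a spectral gap: sharp bounds independent of the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Singular Value Decomposition (SVD) and the Proper Orthogonal Decomposition (POD) of a parameter dependent object can jump when singular values cross. We determine how much regularity survives when no spectral gap is assumed. Every $L$-Lipschitz family of Hilbert–Schmidt operators, or of Hilbert-valued random variables, with $p$ parameters has an approximation of rank less than $n+\sqrt{2p}$ whose error is everywhere within a factor $1+\varepsilon$ of the optimal rank-$n$ error, and whose Lipschitz constant is at most $C_pL/\varepsilon$. The constant $C_p$ does not depend on the rank, the ambient dimension or the spectrum. The order $1/\varepsilon$ is optimal, and we identify the exact number of additional modes required. The proof rests on a dimension-free contraction theorem for Grassmannians.

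## 1 Introduction

Low-rank approximation is a basic tool of model reduction and statistics. For a single Hilbert–Schmidt operator $A$, with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\dots$, the problem is solved by the Eckart–Young theorem:

$$\min_{\operatorname{rank}F\le m}\|A-F\|=\tau_m(A):=\Big(\sum_{i>m}\sigma_i(A)^2\Big)^{1/2},$$

where $\|\cdot\|$ is the Hilbert–Schmidt norm. The minimum is attained by the truncated SVD. For a square-integrable random variable, the same statement expresses the optimality of the POD.

### 1.1 Parameter dependent problems

Suppose now that $A=A_\xi$ depends on $\xi\in\Xi\subseteq\mathbb R^p$. If the approximant is to be interpolated or learned, its regularity in $\xi$ matters as much as its accuracy. Franco [8] proved that optimal approximants can always be chosen measurable, and that they are continuous under the gap condition $\sigma_m(A_\xi)>\sigma_{m+1}(A_\xi)$. He proposed the study of Lipschitz continuity and differentiability as the next step.

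Without a gap, exact optimality must be given up, as the family $\operatorname{diag}(\xi,1-\xi)$ of [8] shows. One can restore continuity by shrinking all singular values, as in [14], but the constants then grow with the rank. This is unavoidable for any rule that sees only the operator: a Lipschitz retraction onto the matrices of rank at most $m$ has constant at least $\sqrt{m+1}-1$ (Remark 1).

We show that this growth disappears when the approximant may depend on the parameter itself. Let

$$\kappa=\kappa(p):=\max\{k\in\mathbb N:\ k(k+1)/2\le p+1\},$$

so that $\kappa-1<\sqrt{2p}$. Our main result, Theorem 2, gives every $L$-Lipschitz family an approximant $F_\xi$ of rank at most $m$ with

$$\|A_\xi-F_\xi\|^2\le(1+\varepsilon)\tau_m(A_\xi)^2+(\kappa-1)\sigma_{m+1}(A_\xi)^2,\qquad \operatorname{Lip}(F)\le C_pL/\varepsilon .$$

Moreover, $F$ is as smooth as $A$ wherever $\operatorname{rank}A_\xi>m$. For large $m$, neither the coefficient $\kappa-1$ nor the order $1/\varepsilon$ can be improved.

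Earlier results control other quantities or need more assumptions. Analytic SVDs [4] follow the singular values along one-parameter paths, and lose their ordering at crossings. Drineas and Ipsen [7] showed that the approximation *error* is stable without a gap, whereas the sensitivity of the best *approximant* does depend on the gap [3]. Kressner and Lam [12] use one random sketch for all parameter values. They obtain quasi-optimality in $L^2(\Xi)$ and a weaker uniform bound for $p=1$, but no Lipschitz bound. Woodruff and Zhou [17] bound the total change of a near-optimal subspace along a discrete stream. In band theory, Cornean, Gontier, Levitt and Monaco [5] show that one additional mode restores smoothness for three-parameter Hermitian families, under assumptions on the crossings. We know of no earlier Lipschitz bound, uniform in the rank, for near-optimal approximants of families with several parameters.

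Three ideas in the proof are borrowed. The number $\kappa$ comes from von Neumann and Wigner's count of the codimension of multiple eigenvalues [16]. Colored Whitney coverings are standard in Lipschitz extension theory [13]. Applying a random rotation before a contraction is in the spirit of Jekel's work on unitary groups of II$_1$ factors [10].

### 1.2 Outline of the paper

Section 2 collects notation and tools. Section 3 proves the contraction theorem, then the results on parametric SVD and POD, together with their optimality. Section 4 draws consequences for surrogate models, and Section 5 concludes. The lemmas of Section 2 are proved in the Appendix.

## 2 Preliminaries and notation

All Hilbert spaces are real and separable. We write $\mathscr H$ for the Hilbert–Schmidt operators from $H_1$ to $H_2$, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|$ for the norm of a vector. Projections are orthogonal. For a self-adjoint operator $M$ of finite rank, $\lambda_i(M)$ is its $i$th largest eigenvalue, defined by the max–min formula. **The letters $C,c$ denote positive constants that depend only on $p$.**

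We often use three elementary facts, for self-adjoint $Y,Y'$ and projections $P,Q$:

- $(Y+Y')^2\le2Y^2+2Y'^2$;
- $Y^2\le\Gamma$ implies $\|YB\|^2\le\operatorname{Tr}(B^*\Gamma B)$;
- $(P-Q)^2$ commutes with $P$ and $Q$.

Besides the theorems of Kirszbraun and Kakutani, we need the following standard results.

**(F1)** The functions $\sigma_i,\tau_m$ are 1-Lipschitz on $\mathscr H$, and $\lambda_i$ is 1-Lipschitz for $\|\cdot\|_{\rm op}$. For self-adjoint $M,M'$ of finite rank, $\|f(M)-f(M')\|\le\operatorname{Lip}(f)\|M-M'\|$. If $f'\in C_c^\infty(\mathbb R)$, then also $\|f(M)-f(M')\|_{\rm op}\le C_f\|M-M'\|_{\rm op}$ [1].

**(F2)** Let $G$ be a standard Gaussian $a\times w$ matrix, $a\ge w+2$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt w+t$ of $\sqrt a$ [6]. Its pseudoinverse satisfies $\mathbb E\|G^+\|^2=w/(a-w-1)$ [9].

**(F3)** If $f:SO(d)\to\mathbb R$ is 1-Lipschitz for $\|\cdot\|$ and $d\ge3$, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-cdt^2}$ under the Haar measure [15].

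**(F4)** (Lovász local lemma [2].) Consider finitely many events of probability at most $q$, each mutually independent of all but at most $D$ of the others. If $eq(D+1)\le1$, then with positive probability none of them occurs.

### 2.1 Nearly optimal projections

Suppose $\operatorname{rank}A>m$, and write $\sigma=\sigma_{m+1}(A)$, $\tau=\tau_m(A)$. A *leading projection* $P_*$ is the projection onto the span of $m$ leading eigenvectors of $AA^*$. The *weight* of $A$ is

$$W:=|AA^*-\sigma^2I|^{1/2}.$$

It measures the cost of departing from $P_*$, and takes the place of the spectral gap.

**Lemma 2.1.** *Let $P$ be a projection of rank $m$, and let $Y,M$ be self-adjoint of finite rank. Then:*

*i) $\|(I-P)A\|^2=\tau^2+\|(P-P_*)W\|^2$ and $\sigma^2\|P-P_*\|^2\le2\|(I-P)A\|^2$;*

*ii) $\big|\,\|YA\|^2-\sigma^2\|Y\|^2\big|\le\|YW\|^2$;*

*iii) if $0<\alpha<1/2$ and $f:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\alpha]$ and $1$ on $[1-\alpha,\infty)$, then $T=f(M)$ satisfies*
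$$\|A-TA\|^2\le\tau^2+\sigma^2(m-\operatorname{Tr}T)+\alpha^{-2}\|(M-P_*)W\|^2 .$$

### 2.2 Nets and eigenvalue clusters

**Lemma 2.2.** *Let $U\subseteq\mathbb R^p$ be open and let $r:U\to(0,\infty)$ be $\frac1{100}$-Lipschitz. There is a countable subset of $U$, called an $r$-net, such that the open balls $B(x,r(x)/3)$ around its points are disjoint and the balls $B(x,r(x))$ cover $U$.*

*Call two of its points neighbors, $x\sim y$, if $|x-y|\le3r(x)+3r(y)$. Then $x\sim y$ implies $|x-y|\le7r(x)$, and each point has at most $N:=48^p$ neighbors, itself included.*

**Lemma 2.3.** *Let $S$ be uniformly distributed on the symmetric $d\times d$ matrices with $\|S\|_{\rm op}\le1$. For every symmetric $\Sigma$ and $t>0$, the probability that $\Sigma+S$ has at least $j$ eigenvalues in $[-t,t]$ is at most $2^{d^2}t^{j(j+1)/2}$.*

## 3 Lipschitz parametric low-rank approximation

We shall compute leading projections on a coarse net, interpolate them by projections on a finer net, and then pass to the continuum. The main difficulty lies in the second operation, because neighboring projections may disagree in arbitrarily many directions. We treat it first.

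### 3.1 General result

Let $\operatorname{Gr}(a,d)$ be the set of projections of rank $a$ on $\mathbb R^d$. Let $\operatorname{dist}$ be the path metric induced on it by $\|\cdot\|$, so that $\|E-E'\|\le\operatorname{dist}(E,E')\le\frac\pi2\|E-E'\|$.

**Theorem 1 (Dimension-free contraction).** *Let $X\subset\mathbb R^p$ be a finite set with mutual distances at least $1$. Let $\sim$ be a reflexive symmetric relation on $X$ such that $x\sim y$ implies $|x-y|\le36$. Let $\ell\ge1$, and let $E_x\in\operatorname{Gr}(a,d)$ satisfy $\|E_x-E_y\|\le\ell$ for $x\sim y$.*

*Then there are $E_x^t\in\operatorname{Gr}(a,d)$, $0\le t\le1$, such that $E^0_x=E_x$, $E^1_x$ does not depend on $x$, and*
$$\|E_x^t-E_y^{t'}\|\le C\big(\ell+\sqrt d\,|t-t'|\big)\qquad\text{for }x\sim y .$$

*Proof.* We repeatedly remove a fixed fraction of the dimensions. There are about $\log d$ rounds, so each must preserve distances up to a factor close to one.

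In Steps 1–3 we assume that $d\ge d_0$, with $d_0=d_0(p)$ large, and that $a\ge d/2$. Fix a subspace $Z\subset\mathbb R^d$ of dimension $w=\lfloor d/400\rfloor$, with inclusion $J$ and projection $P_Z$. Let $\Psi(E)$ be the projection onto $\operatorname{ran}E\cap Z^\perp$, and set

$$\mathcal G:=\{E\in\operatorname{Gr}(a,d):\ |Ez|\ge|z|/2\ \text{ for all }z\in Z\}.$$

**Step 1.** *The map $\Psi$ is $C$-Lipschitz on $\mathcal G$. Each $E\in\mathcal G$ is joined to $\Psi(E)+P_Z$ by a path in $\operatorname{Gr}(a,d)$ that is $C$-Lipschitz in $E$ and $C\sqrt d$-Lipschitz in time.*

Let $\Pi(B)$ be the projection onto the range of $B$. If $B,B':Z\to\mathbb R^d$ have all singular values at least $1/2$, then

$$\|\Pi(B)-\Pi(B')\|=\sqrt2\,\|(I-\Pi(B'))(B-B')B^+\|\le2\sqrt2\,\|B-B'\|.$$

This applies to $B_t=((1-t)E+tI)J$, since $|B_tz|\ge|EB_tz|=|Ez|$. We have $\Psi(E)=E-\Pi(B_0)$, and $\operatorname{ran}B_t$ is orthogonal to $\operatorname{ran}\Psi(E)$. The required path is $\Psi(E)+\Pi(B_t)$.

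**Step 2.** *Let $R$ be Haar distributed in $SO(d)$ and write $R\cdot E=RER^\top$. For fixed $E,E'$, with probability at least $1-Ce^{-c\sqrt d}$, both $R\cdot E$ and $R\cdot E'$ lie in $\mathcal G$ and*

$$\operatorname{dist}\big(\Psi(R\cdot E),\Psi(R\cdot E')\big)\le(1+C/d)\operatorname{dist}(E,E')+2d^{-1/4}.\tag{1}$$

Call the left side $f(R)$. Rotating $E,E'$ at random is equivalent to keeping them fixed and taking $Z=\operatorname{ran}\Omega$, with $\Omega$ a standard Gaussian $d\times w$ matrix. Apply (F2) with $t=\sqrt d/20$ to $\Omega$, $E\Omega$ and $E'\Omega$. Since $(2^{-1/2}-0.1)/1.1>1/2$, the event $\mathcal A=\{R\cdot E,\,R\cdot E'\in\mathcal G\}$ has probability at least $1-Ce^{-cd}$.

We next bound $\mathbb Ef$. Let $E(u)$ be a minimizing geodesic from $E$ to $E'$. Almost surely $E(u)\Omega$ is injective for every $u$. Indeed, the pairs $(u,z)$ with $|z|=1$ form a set of dimension $w$, while $E(u)\Omega z=0$ imposes $a>w$ linear conditions on $\Omega$. Hence $\Psi(u):=\Psi(E(u))$ is almost surely a smooth curve.

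Fix $u$ and omit it from the notation. The matrices $\Omega_1=E\Omega$ and $\Omega_0=(I-E)\Omega$ are independent, and $\Psi$ depends only on $\Omega_1$. Differentiating the relations $Ee=e$ and $\Omega^\top e=0$ along a curve of vectors $e\in\operatorname{ran}\Psi$ gives the orthogonal decomposition

$$\dot\Psi e=\dot Ee-(\Omega_1^\top)^+\Omega_0^\top\dot Ee ,$$

whose two terms lie in $\ker E$ and $\operatorname{ran}E$. Therefore

$$\mathbb E\big[\|\dot\Psi\Psi\|^2\mid\Omega_1\big]=\|\dot E\Psi\|^2\big(1+\|\Omega_1^+\|^2\big).$$

The range of $\Psi$ is uniformly distributed in $\operatorname{ran}E$ and independent of $\Omega_1^\top\Omega_1$. Also $\|\dot\Psi\|^2=2\|\dot\Psi\Psi\|^2$, and likewise for $E$. So (F2) yields

$$\mathbb E\|\dot\Psi\|^2=\frac{a-w}{a}\Big(1+\frac{w}{a-w-1}\Big)\|\dot E\|^2\le\Big(1+\frac1{a-w-1}\Big)\|\dot E\|^2 .$$

Taking square roots and integrating in $u$, we get $\mathbb Ef\le(1+C/d)\operatorname{dist}(E,E')$.

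By Step 1, $f$ is $C$-Lipschitz on $\mathcal A$. Let $\tilde f$ be a $C$-Lipschitz extension of $f|_{\mathcal A}$ to $SO(d)$. By (F3), the event $\mathcal A\cap\{|f-\mathbb E\tilde f|\le d^{-1/4}\}$ has probability $1-q$ with $q\le Ce^{-c\sqrt d}$. Since $f\ge0$, we have $(1-q)(\mathbb E\tilde f-d^{-1/4})\le\mathbb Ef$. On that event, then, $f\le\mathbb Ef/(1-q)+2d^{-1/4}$, which gives (1).

**Step 3.** *Suppose $\operatorname{dist}(E_x,E_y)\le\ell'$ for $x\sim y$. Then the family can be deformed to one of the form $P_Z+E'_x$, with $E'_x$ acting on $Z^\perp$ and*

$$\operatorname{dist}(E'_x,E'_y)\le(1+C/d)\ell'+Cd^{-1/4}\qquad\text{for }x\sim y.\tag{2}$$

*The deformation is $C\sqrt d$-Lipschitz in time and keeps neighbors within distance $C(\ell'+1)$.*

The set $X$ may be too large for one rotation to serve all pairs, so we use a slowly varying field of rotations. For $z\in\mathbb Z^p$, let $K_z$ be independent random skew-symmetric matrices with $\|K_z\|_{\rm op}\le\pi$ and $e^{K_z}$ Haar distributed in $SO(d)$. Put

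$$b_z(x)=\min\{1,(2-2|x/d-z|_\infty)_+\},\qquad R_x^t=\prod_z e^{t\,b_z(x)K_z},$$

with the factors in a fixed order. At most $2^p$ factors are nontrivial, so

$$\|R_x^t-R_y^{t'}\|\le C\sqrt d\,\big(|x-y|/d+|t-t'|\big).\tag{3}$$

For each $x$, some $b_z(x)$ equals $1$. Hence $R_x^1$ is Haar distributed.

For each ordered pair $x\sim y$, consider the event that the conclusion of Step 2 fails for $R_x^1,E_x,E_y$. It has probability at most $Ce^{-c\sqrt d}$, and it shares variables $K_z$ with at most $Cd^p$ other such events. By (F4), if $d_0$ is large, we can fix the $K_z$ so that none of these events occurs.

Follow the path $R_x^t\cdot E_x$, and then the path of Step 1. We arrive at $P_Z+E'_x$, with $E'_x=\Psi(R^1_x\cdot E_x)$. For $x\sim y$, the projections $R^1_x\cdot E_y$ and $R^1_y\cdot E_y$ both lie in $\mathcal G$, and by (3) they differ by at most $Cd^{-1/2}$. Thus (1) and Step 1 imply (2). The bounds along the deformation follow from (3) and Step 1.

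**Step 4.** *Conclusion.*

The map $E\mapsto I-E$ is an isometry, so Step 3 also applies when $a<d/2$, with $P_Z$ replaced by $0$. Iterate it inside $Z^\perp$, keeping the summands already split off fixed, until the dimension falls below $d_0$.

The dimensions $d^{(1)}=d,d^{(2)},\dots$ decrease geometrically. Hence $\sum_i(d^{(i)})^{-1/4}\le C$ and $\sum_i1/d^{(i)}\le C$. By (2), neighbors stay within distance $C\ell$ throughout. Give the $i$th round a time interval of length proportional to $\sqrt{d^{(i)}}$. Since $\sum_i\sqrt{d^{(i)}}\le C\sqrt d$, the whole deformation is $C\sqrt d$-Lipschitz on $[0,1]$.

The final projections differ only on a common subspace of dimension less than $d_0$. They are therefore within $\sqrt{d_0}\le C\ell$ of each other, and at $t=1$ we replace them all by one of them. If $d<d_0$, this replacement is the only operation needed. ∎

### 3.2 Parametric SVD

**Theorem 2.** *For every $p\ge1$ there is a constant $C_p$ with the following property. Let $\Xi\subseteq\mathbb R^p$, let $\xi\mapsto A_\xi\in\mathscr H$ be $L$-Lipschitz, and let $m\ge1$, $0<\varepsilon\le1$. There are self-adjoint operators $0\le T_\xi\le I$ on $H_2$, of rank at most $m$, such that $F_\xi=T_\xi A_\xi$ satisfies*

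$$\|A_\xi-F_\xi\|^2\le(1+\varepsilon)\,\tau_m(A_\xi)^2+\min\{\kappa-1,m\}\,\sigma_{m+1}(A_\xi)^2,\tag{4}$$

$$\|F_\xi-F_{\xi'}\|\le\frac{C_pL}{\varepsilon}\,|\xi-\xi'|\tag{5}$$

*for all $\xi,\xi'\in\Xi$. On the set where $\operatorname{rank}A_\xi>m$, the map $\xi\mapsto T_\xi$ is the restriction of a $C^\infty$ map on an open subset of $\mathbb R^p$.*

*Proof.* The case $L=0$ is trivial. By Kirszbraun's theorem and scaling, we may assume that $\Xi=\mathbb R^p$ and $L=1$. Write $\tau(\xi)=\tau_m(A_\xi)$ and $\sigma(\xi)=\sigma_{m+1}(A_\xi)$. Where $\tau=0$, let $T_\xi$ be the projection onto the range of $A_\xi$. For $\xi$ in the open set $U=\{\tau>0\}$, fix a leading projection $P_\xi$ and let $W_\xi$ be the weight.

For $0<\delta\le\delta_0(p)\le1/100$, define on $U$

$$\omega=\sigma+\sqrt\delta\,\tau,\qquad\rho=\delta\tau,\qquad h=\delta\omega/100\le\rho/50 .$$

Let $\mathcal V$ be a $\rho$-net (the coarse net) and $\mathcal X$ an $h$-net (the fine net).

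We say that $\xi'$ is *near* $\xi\in U$ if $|\xi-\xi'|\le R\rho(\xi)$, with $R$ depending only on $p$. Only finitely many values of $R$ will occur, and none depends on $\delta$. At near points, $\tau$ changes by at most $R\delta\tau$, and $\omega$ by at most $2R\sqrt\delta\,\omega$. We take $\delta_0$ so small that $\tau,\omega,\rho,h$ change by at most a factor $2$.

Two consequences will be used throughout. First, the set $\mathcal V(\xi,R):=\mathcal V\cap B(\xi,R\rho(\xi))$ has at most $C$ elements, by comparison of volumes. Second, $\|A_\xi-A_{\xi'}\|\le C\omega(\xi)$ at near points.

If $v$ is near $\xi$, then $\|(I-P_v)A_\xi\|\le\tau(v)+|\xi-v|\le(1+C\delta)\tau(\xi)$. Lemma 2.1(i) gives

$$\|(P_v-P_\xi)W_\xi\|^2\le C\delta\tau(\xi)^2,\qquad\sigma(\xi)\|P_v-P_\xi\|\le C\tau(\xi).\tag{6}$$

**Step 1.** *There are projections $Q_x$ of rank $m$, $x\in\mathcal X$, such that for $x\sim y$ and $\xi$ near $x$,*

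$$\|(Q_x-P_\xi)W_\xi\|^2\le C\delta\tau(\xi)^2,\qquad\|(Q_x-Q_y)A_\xi\|\le C\omega(\xi).\tag{7}$$

Color $\mathcal V$ with colors $1,\dots,N$ so that distinct neighbors have distinct colors. The balls $B(v,3\rho(v))$ of any one color are then disjoint. Let $\mathcal X_i$ consist of the points of $\mathcal X$ lying in some ball $B(v,\rho(v))$ of color at most $i$. Thus $\mathcal X_0=\emptyset$ and $\mathcal X_N=\mathcal X$.

We construct $Q_x$ on $\mathcal X_i$ by induction on $i$, possibly changing earlier values. We maintain two properties, with constants $C_i,R_i$ depending only on $p$:

(a) $\|(Q_x-Q_y)A_x\|\le C_i\,\omega(x)$ for neighbors $x,y\in\mathcal X_i$;

(b) for each $x\in\mathcal X_i$ there is $u\in\mathcal V(x,R_i)$ with $(Q_x-P_u)^2\le C_i\sum_{w\in\mathcal V(x,R_i)}(P_w-P_u)^2$.

For $i=N$, these properties and (6) imply (7).

Assume them for $i$. Fix $v$ of color $i+1$, and let $X_v=\mathcal X_i\cap B(v,3\rho(v))$. For the rest of this step, $\sigma,\tau,\omega,\rho,h$ are evaluated at $v$. Put

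$$\Gamma=C'\sum_{w\in\mathcal V(v,2R_i+3)}(P_w-P_v)^2 .$$

By (b), we can choose $C'=C'(p)$ so that $(Q_x-P_v)^2\le\Gamma$ for all $x\in X_v$. The operator $\Gamma$ commutes with $P_v$, and by (6),

$$\operatorname{Tr}(W_v\Gamma W_v)\le C\delta\tau^2,\qquad\operatorname{Tr}\Gamma\le C\tau^2/\sigma^2.\tag{8}$$

By Lemma 2.1(ii), any two projections with $(Q-P_v)^2\le C\Gamma$ and $(Q'-P_v)^2\le C\Gamma$ therefore satisfy

$$\big|\,\|(Q-Q')A_v\|^2-\sigma^2\|Q-Q'\|^2\big|\le C\delta\tau^2\le C\omega^2.\tag{9}$$

In particular, (a) gives $\|Q_x-Q_y\|\le C\omega/\sigma$ for neighbors in $X_v$.

Let $\Delta$ be the spectral projection of $\Gamma$ for $(1/64,\infty)$. It commutes with $P_v$ and satisfies $\Delta\le64\Gamma$. By (8), its rank $d$ is at most $C\tau^2/\sigma^2$. We deform $(Q_x)_{x\in X_v}$ to a constant family in two stages.

*First stage.* Write $Y_x=Q_x-P_v$ and

$$M_x^t=P_v+(1-t)Y_x+t\,\Delta Y_x\Delta .$$

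Since $\|Y_x(I-\Delta)\|_{\rm op}\le1/8$, we have $\|M_x^t-Q_x\|_{\rm op}\le1/4$. Let $g$ equal $0$ on $(-\infty,1/4]$, equal $1$ on $[3/4,\infty)$, and be affine in between. Then $g(M_x^t)$ is a projection of rank $m$, equal to $Q_x$ at $t=0$. By (F1) and (8), neighbors stay within $C\omega/\sigma$, and the speed in $t$ is at most $2\|Y_x\|\le C\tau/\sigma$.

If $e$ lies in the range or in the kernel of $P_v$, then

$$|(g(M_x^t)-P_v)e|^2\le4|(M_x^t-P_v)e|^2\le C\langle\Gamma e,e\rangle .$$

Because $\Gamma$ commutes with $P_v$, it follows that $(g(M_x^t)-P_v)^2\le C\Gamma$.

*Second stage.* We have $g(M_x^1)=P_v(I-\Delta)+E_x$, where the $E_x$ are projections of a common rank on $\operatorname{ran}\Delta$. The points of $X_v$ are at least $h/3$ apart, and neighbors are at most $12h$ apart. After rescaling, Theorem 1 applies with $\ell=C\omega/\sigma\ge1$. Every projection $Q$ met in this stage agrees with $P_v$ on $\ker\Delta$, so $(Q-P_v)^2\le\Delta\le64\Gamma$.

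Concatenating the two stages gives projections $Q_x^t$ of rank $m$, with $Q_x^0=Q_x$ and $Q_x^1=Q^v$ independent of $x$, such that

$$(Q_x^t-P_v)^2\le C\Gamma,\qquad\sigma\|Q_x^t-Q_y^{t'}\|\le C(\omega+\tau|t-t'|)\quad\text{for }x\sim y.\tag{10}$$

If $X_v$ is empty, set $Q^v=P_v$.

Let $t_v:\mathbb R^p\to[0,1]$ be $2/\rho$-Lipschitz, equal to $1$ on $B(v,3\rho/2)$ and to $0$ outside $B(v,2\rho)$. Replace $Q_x$ by $Q_x^{t_v(x)}$ for $x\in X_v$, and give the value $Q^v$ to the remaining points of $\mathcal X\cap B(v,\rho)$. Do this for every $v$ of color $i+1$.

Property (b) follows from (10), with $u=v$ and $R_{i+1}=4R_i+12$. For (a), it suffices to consider neighbors $x,y\in\mathcal X_{i+1}$ one of which lies in some $B(v,2\rho)$. Then $|x-y|\le14h<\rho/2$, so both lie in $B(v,3\rho)$. If one of them is not in $X_v$, both receive the value $Q^v$. Otherwise $|t_v(x)-t_v(y)|\le C\omega/\tau$, and (a) follows from (10) and (9). This completes the induction.

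**Step 2.** *The $Q_x$ can be blended into a smooth self-adjoint family whose eigenvalue clusters away from $0$ and $1$ are controlled.*

Let $K_x$ be the closure of $B(x,h(x))$. Normalize a family of smooth bump functions, equal to $1$ on $K_x$ and supported in $B(x,2h(x))$, to obtain a partition of unity $(\varphi_x)$ on $U$. On $K_x$, only the $\varphi_y$ with $y\sim x$ are nonzero, they are $C/h(x)$-Lipschitz, and $\varphi_x\ge1/N$.

Set $s=1/(10N)$ and $\Gamma_x=\sum_{y\sim x}(Q_y-Q_x)^2$. Let $\Delta_x$ be the spectral projection of $\Gamma_x$ for $(s^2,\infty)$, and let $d_x$ be its rank. Since $d_x\le s^{-2}\operatorname{Tr}\Gamma_x$, Lemma 2.1(ii) and (7) give a constant $C_*=C_*(p)$ with

$$\sigma(\xi)^2d_x\le C_*\big(\sigma(\xi)^2+\delta\tau(\xi)^2\big)\qquad\text{for }\xi\in K_x.$$

Call $x$ *small* if $d_x\le2C_*$. Then

$$\sigma(\xi)^2d_x\le2C_*\delta\tau(\xi)^2\qquad\text{if }x\text{ is not small and }\xi\in K_x.\tag{11}$$

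Choose independent self-adjoint operators $S_x$ on $\operatorname{ran}\Delta_x$, uniformly distributed on $\{\|S_x\|_{\rm op}\le s\}$ and extended by zero. Note that $S_x^2\le s^2\Delta_x\le\Gamma_x$. Define

$$M(\xi)=\sum_y\varphi_y(\xi)(Q_y+S_y).$$

On $K_x$ this family is $C/h(x)$-Lipschitz in operator norm, with spectrum in $[-s,1+s]$. Moreover $M\ge10sQ_x-sI$ and $I-M\ge10s(I-Q_x)-sI$ there, so

$$\lambda_m(M)\ge9s,\qquad\lambda_{m+1}(M)\le1-9s.\tag{12}$$

Fix $\xi\in K_x$, $\theta\in[8s,1-8s]$ and $0<t\le s$. Write $M=M(\xi)$ in blocks with respect to $\operatorname{ran}\Delta_x\oplus\ker\Delta_x$. The projection $Q_x$ is block diagonal, and $\|(M-Q_x)(I-\Delta_x)\|_{\rm op}\le2s$. Hence $\|M_{12}\|_{\rm op}\le2s$ and $\|(M_{22}-\theta)^{-1}\|_{\rm op}\le1/(6s)$. Consider the Schur complement

$$\Sigma=M_{11}-\theta-M_{12}(M_{22}-\theta)^{-1}M_{21}.$$

Suppose $z=(M-\theta)e$ satisfies $|z|\le t|e|$. From $e_2=(M_{22}-\theta)^{-1}(z_2-M_{21}e_1)$ we get $|e_2|\le|e|/2$, so $|e|\le2|e_1|$. Then

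$$|\Sigma e_1|=|z_1-M_{12}(M_{22}-\theta)^{-1}z_2|\le3t|e_1|.$$

Consequently, if $M$ has $j$ eigenvalues in $[\theta-t,\theta+t]$, then $\Sigma$ has at least $j$ eigenvalues in $[-3t,3t]$. In particular, $j\le d_x$.

Now let $x$ be small. The matrix $\Sigma$ equals $\varphi_x(\xi)S_x$ plus a matrix independent of $S_x$. Since $(\kappa+1)(\kappa+2)/2\ge p+2$, Lemma 2.3 shows that $j\ge\kappa+1$ has probability at most $Ct^{p+2}$.

Let $\mathcal B_x$ be the event that, for *some* $\xi\in K_x$ and *some* $\theta\in[8s,1-8s]$, the operator $M(\xi)$ has more than $\kappa$ eigenvalues in $(\theta-2\eta,\theta+2\eta)$. Discretize $\xi$ with mesh $\eta h(x)$ and $\theta$ with mesh $\eta$, and take $t=C\eta$. For small $\eta$, a union bound gives

$$\mathbb P(\mathcal B_x)\le C\eta^{-p-1}\eta^{p+2}=C\eta .$$

Each $\mathcal B_x$ shares variables $S_y$ with at most $N^2$ others. Fix $\eta=\eta(p)\le s/2$ so small that (F4) applies. Then any finite collection of these events can be avoided. They are open subsets of a compact product space, so all of them can be avoided at once. We fix such a choice of the $S_x$.

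**Step 3.** *Definition of $T_\xi$ and proof of (4).*

Let $\theta_0=\max\{\lambda_{m+1}(M),8s\}$. It takes values in $[8s,1-9s]$ and is $C/h(x)$-Lipschitz on $B(x,3h(x))$. Mollifying at scale $c\,h(x)$ gives a smooth function $\theta_x$ within $\eta/2$ of $\theta_0$ on $B(x,2h(x))$. The function $\theta=\eta/2+\sum_x\varphi_x\theta_x$ is then smooth, is $C/h(x)$-Lipschitz on $K_x$, and satisfies $\theta_0\le\theta\le\theta_0+\eta$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$T_\xi=\chi\big((M(\xi)-\theta(\xi))/\eta\big).$$

This map is smooth on $U$, since $M$ locally acts on a fixed finite-dimensional subspace. Its rank is at most $m$, since $\theta\ge\lambda_{m+1}(M)$.

Let $\xi\in K_x$, and let $\nu\le m$ be the number of indices $i\le m$ with $\lambda_i(M)<\theta_0+2\eta$. Then $m-\operatorname{Tr}T_\xi\le\nu$. If $\lambda_{m+1}(M)<8s$, then $\nu=0$ by (12). Otherwise these $\nu$ eigenvalues and $\lambda_{m+1}(M)$ all lie in $[\theta_0,\theta_0+2\eta)$. By Step 2, we always have $\nu\le d_x$, and $\nu\le\kappa-1$ if $x$ is small. Together with (11), this gives

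$$\sigma(\xi)^2(m-\operatorname{Tr}T_\xi)\le\min\{\kappa-1,m\}\,\sigma(\xi)^2+C\delta\tau(\xi)^2 .$$

By (7) and $S_y^2\le\Gamma_y$, we also have $\|(M(\xi)-P_\xi)W_\xi\|^2\le C\delta\tau(\xi)^2$. Lemma 2.1(iii), with $\alpha=8s$, now yields (4) with $C\delta$ in place of $\varepsilon$. We choose $\delta=c\,\varepsilon$ with $c$ small enough.

**Step 4.** *Proof of (5).*

Let $\xi,\xi'\in K_x$, and write $Q=Q_x$, $A=A_\xi$. For $\zeta\in K_x$,

$$M(\zeta)-Q=\sum_{y\sim x}\varphi_y(\zeta)D_y,\qquad D_y=Q_y-Q+S_y .$$

Let $\Gamma'=\sum_z(Q_z-Q)^2$, where $z$ runs over the neighbors of neighbors of $x$. Then $D_y^2\le C\Gamma'$, and $\Gamma'$ commutes with $Q$. By (7),

$$\|D_yQA\|^2+\|D_y(I-Q)A\|^2\le C\operatorname{Tr}(A^*\Gamma'A)\le C\omega(x)^2.\tag{13}$$

Choose $r_0,r_1\in C_c^\infty(\mathbb R)$ with $r_0(t)=1/t$ on $[8s,2]$ and $r_1(t)=1/(1-t)$ on $[-1,1-8s]$. With $T=T_\zeta$ and $M=M(\zeta)$, functional calculus gives

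$$(T-Q)A=\big[(I-T)r_1(M)\big](M-Q)QA+\big[Tr_0(M)\big](M-Q)(I-Q)A .$$

By (F1), the bracketed factors are bounded by $C$ and are $C/h(x)$-Lipschitz in $\zeta$, in operator norm. By (13), the remaining factors are bounded by $C\omega(x)$ and are $C\omega(x)/h(x)$-Lipschitz in $\zeta$, in Hilbert–Schmidt norm. Since $\omega/h=100/\delta$,

$$\|F_\xi-F_{\xi'}\|\le\|(T_\xi-T_{\xi'})A_\xi\|+\|A_\xi-A_{\xi'}\|\le\frac C\delta\,|\xi-\xi'| .$$

The interiors of the $K_x$ cover $U$. Hence (5) holds whenever the segment from $\xi$ to $\xi'$ lies in $U$. Otherwise $\tau$ vanishes somewhere on the segment, so $\tau(\xi)+\tau(\xi')\le|\xi-\xi'|$. By (4), $\|A-F\|\le C\tau$ everywhere, and (5) follows from the triangle inequality. ∎

We now show that both estimates are sharp.

**Theorem 3.** *Let $\Xi=[0,1]^p$ and $m\ge1$.*

*i) Let $k=\min\{\kappa,m+1\}$. There is a Lipschitz family of $(m+1)\times(m+1)$ matrices with*
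$$\tau_n(A_\xi)^2\le\frac{m+1-n}{k}\qquad\text{for }m+1-k\le n\le m,\ \xi\in\Xi,$$
*such that every continuous family $F_\xi$ of rank at most $m$ has $\max_\xi\|A_\xi-F_\xi\|\ge1$.*

*ii) Let $b\ge0$, $0<\varepsilon\le1/100$ and $m\ge b/\varepsilon$. There is an affine family of matrices, with Lipschitz constant $L>0$, such that every family of rank at most $m$ satisfying*
$$\|A_\xi-F_\xi\|^2\le(1+\varepsilon)\tau_m(A_\xi)^2+b\,\sigma_{m+1}(A_\xi)^2\qquad\text{for all }\xi$$
*has Lipschitz constant at least $L/(120\,\varepsilon)$.*

In (i) we have $\tau_m^2=\sigma_{m+1}^2\le1/k$. So no coefficient smaller than $\min\{\kappa-1,m\}$ works in (4) for all $\varepsilon$, even if $F$ is only required to be continuous.

*Proof.* (i) Let $\mathcal D$ be the set of positive semidefinite $k\times k$ matrices of trace one. It is compact and convex, of dimension $k(k+1)/2-1\le p$. Identify it affinely with a subset of $\Xi$, and let $S(\xi)$ be the point of $\mathcal D$ nearest to $\xi$. Set

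$$A_\xi=\operatorname{diag}\big(2I_{m+1-k},\ S(\xi)/\|S(\xi)\|\big).$$

The squares of the $k$ smallest singular values sum to $1$, which gives the bound on $\tau_n$.

Suppose that $F$ is continuous, has rank at most $m$, and satisfies $\|A_S-F_S\|<1$ for all $S\in\mathcal D$. For $z=(x,y)\in\ker F_S$, with $y\in\mathbb R^k$, we have $2|x|\le|(A_S-F_S)z|\le|z|$, and so $|x|\le|y|$. Thus

$$\mathcal K(S)=\{y:\ (x,y)\in\ker F_S\text{ for some }x\}$$

is a nonzero subspace, and $S\mapsto\mathcal K(S)$ has closed graph. The set-valued map $S\mapsto\{S'\in\mathcal D:\operatorname{ran}S'\subseteq\mathcal K(S)\}$ therefore has closed graph and nonempty convex values. Kakutani's theorem gives $S$ with $\operatorname{ran}S\subseteq\mathcal K(S)$.

Let $1\ge s_1\ge s_2\ge\dots$ be the nonzero eigenvalues of $S/\|S\|$. The span of the first $i$ eigenvectors lifts to an $i$-dimensional subspace of $\ker F_S$, on which $|(A_S-F_S)z|=|A_Sz|\ge s_i|z|$. Hence $\sigma_i(A_S-F_S)\ge s_i$ for every $i$. This gives $\|A_S-F_S\|\ge1$, a contradiction.

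(ii) Let $\alpha=25\varepsilon\le1/4$, $t=\alpha(2\xi_1-1)$, and $A_\xi=\operatorname{diag}((1+t)I_m,(1-t)I_m)$. Then $L=2\alpha\sqrt{2m}\le71\varepsilon\sqrt m$.

At $t=\pm\alpha$, let $P$ be a projection of rank $m$ with $PF=F$, and let $P_*$ be the leading projection. We have

$$\|A-F\|^2-\tau_m(A)^2=2\alpha\|P-P_*\|^2+\|PA-F\|^2\le2\varepsilon m .$$

Therefore $\|F-P_*A\|\le(1+\alpha)\sqrt m/5+\sqrt{2\varepsilon m}\le0.4\sqrt m$. The two truncations $P_*A$ at $t=\pm\alpha$ are at least $\sqrt{2m}$ apart. So $F$ changes by at least $0.6\sqrt m$ between $\xi_1=0$ and $\xi_1=1$, and $0.6/71>1/120$. ∎

**Remark 1.** Theorem 2 cannot be obtained from a Lipschitz rule that depends only on the operator. Let $\Phi$ be a $\Lambda$-Lipschitz retraction of the $(m+1)\times(m+1)$ matrices onto those of rank at most $m$. Then $\|A-\Phi(A)\|\le(1+\Lambda)\tau_m(A)$. Theorem 3(i), with $p$ large, forces $1+\Lambda\ge\sqrt{m+1}$.

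**Remark 2.** By Theorem 2, $F$ is of class $C^r$ wherever $A$ is, provided that $\operatorname{rank}A_\xi>m$. This proviso cannot be dropped. Take $A_\xi=\operatorname{diag}(\xi_1,\xi_2)$ on $\mathbb R^2$ and $m=1$. Any $F$ satisfying (4) equals $A$ on both axes. If $F$ were differentiable at the origin, then $F_{(t,t)}=tI+o(t)$ would have rank two for small $t\ne0$.

### 3.3 Parametric POD

Let $L^2_H$ be the space of square-integrable $H$-valued random variables on a separable probability space. For $X_\xi\in L^2_H$, let $\lambda_1^\xi\ge\lambda_2^\xi\ge\dots$ be the eigenvalues of the uncentered covariance operator $u\mapsto\mathbb E[\langle u,X_\xi\rangle X_\xi]$.

**Theorem 4.** *Let $\Xi\subseteq\mathbb R^p$, and assume that $\mathbb E|X_\xi-X_{\xi'}|^2\le L^2|\xi-\xi'|^2$. For $m\ge1$ and $0<\varepsilon\le1$, there are deterministic operators $0\le T_\xi\le I$ on $H$, of rank at most $m$, such that*

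$$\mathbb E|X_\xi-T_\xi X_\xi|^2\le(1+\varepsilon)\sum_{i>m}\lambda_i^\xi+\min\{\kappa-1,m\}\,\lambda_{m+1}^\xi ,$$

*and $\xi\mapsto T_\xi X_\xi\in L^2_H$ is $C_pL/\varepsilon$-Lipschitz. Both bounds are sharp in the sense of Theorem 3.*

*Proof.* Associate with $X$ the operator $A:L^2(\mathbb P)\to H$, $Ag=\mathbb E[gX]$. This is an isometric isomorphism of $L^2_H$ onto the Hilbert–Schmidt operators. Under it, $AA^*$ is the covariance operator and $TX$ corresponds to $TA$. Moreover, $\operatorname{rank}A\le m$ exactly when $X$ lies almost surely in a subspace of dimension at most $m$. Theorem 2 gives the bounds.

The examples of Theorem 3 embed in any spaces of sufficient dimension. Compressing an approximant to the matrix block increases neither its rank, its error nor its Lipschitz constant, so the lower bounds persist. ∎

## 4 Implications for surrogate models

A surrogate usually aims at the accuracy of the rank-$n$ SVD, and may use a few more modes to reach it. We can now say exactly how many are needed.

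**Corollary 4.1.** *Let $\Xi=[0,1]^p$ and $m\ge n\ge1$. The following are equivalent.*

*a) $m\ge n+\kappa(p)-1$.*

*b) For every $L$-Lipschitz family of Hilbert–Schmidt operators and every $0<\varepsilon\le1$, there is a $C_pL/\varepsilon$-Lipschitz family of rank at most $m$ with $\|A_\xi-F_\xi\|\le(1+\varepsilon)\tau_n(A_\xi)$ for all $\xi$.*

*c) For every Lipschitz family of matrices and every $\varepsilon>0$, there is a continuous family of rank at most $m$ with $\sup_\xi\|A_\xi-F_\xi\|\le\varepsilon+\sup_\xi\tau_n(A_\xi)$.*

*Proof.* Under (a) we have $(\kappa-1)\sigma_{m+1}^2\le\sum_{i=n+1}^m\sigma_i^2$, so Theorem 2 gives (b). Clearly (b) implies (c). If (a) fails, then $m+1-n<\min\{\kappa,m+1\}$, and Theorem 3(i) contradicts (c). ∎

Thus no additional mode is needed for $p=1$, one for $2\le p\le4$, two for $5\le p\le8$, and so on. Neural networks with continuous activations produce continuous surrogates. So for $p\ge2$, the gap hypothesis cannot simply be removed from the uniform Hilbert–Schmidt approximation result of [8, Section 4].

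The second consequence concerns interpolation of low-rank data given at scattered parameter values.

**Corollary 4.2.** *Every $L$-Lipschitz map from a subset of $\mathbb R^p$ into the operators of rank at most $m$ in $\mathscr H$ extends to a $C_pL$-Lipschitz map on $\mathbb R^p$ whose values have rank at most $m$.*

*Proof.* Extend the map into $\mathscr H$ by Kirszbraun's theorem, and apply Theorem 2 with $\varepsilon=1$. By (4), $F_\xi=A_\xi$ wherever $\operatorname{rank}A_\xi\le m$. ∎

For $p=1$ and matrices, this amounts to the known comparison between the inner and outer metrics of determinantal varieties [11].

## 5 Conclusions

Near-optimal parametric low-rank approximation does not need a spectral gap to be regular. With $\kappa(p)-1$ additional modes, any Lipschitz family can be approximated within a factor $1+\varepsilon$ of the SVD or POD error, at every parameter value, with a Lipschitz constant of order $L/\varepsilon$ whatever the rank. Both the number of modes and this order are optimal.

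Our constant $C_p$ grows very quickly with $p$, and its true growth remains open. The theorems concern real Hilbert spaces and the Hilbert–Schmidt, or mean square, error. The operators $T_\xi$ need not be projections, and we do not claim that $F_\xi$ has a continuous factorization with exactly $m$ columns.

## Appendix A Proofs of Section 2

**Proof of Lemma 2.1.** Let $B=AA^*$ and $P_*^\perp=I-P_*$. The weight commutes with $P_*$, and $B-\sigma^2I=W^2(P_*-P_*^\perp)$. Hence, for $0\le T\le I$ of finite rank,

$$\operatorname{Tr}((I-T)B)=\tau^2+\sigma^2(m-\operatorname{Tr}T)+\operatorname{Tr}\big(WP_*(I-T)P_*W\big)+\operatorname{Tr}\big(WP_*^\perp TP_*^\perp W\big).\tag{14}$$

Also, for $M$ self-adjoint of finite rank,

$$\|(M-P_*)W\|^2=\|(I-M)P_*W\|^2+\|MP_*^\perp W\|^2.\tag{15}$$

Taking $T=M=P$ proves the identity in (i). The inequality in (i) follows from $\|P-P_*\|^2=2\operatorname{Tr}((I-P)P_*)$ and $B\ge\sigma^2P_*$.

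Statement (ii) follows from $-W^2\le B-\sigma^2I\le W^2$.

For (iii), note that $\|A-TA\|^2\le\operatorname{Tr}((I-T)B)$. The assumptions on $f$ give $T\le\alpha^{-2}M^2$ and $I-T\le\alpha^{-2}(I-M)^2$. Insert these in the last two terms of (14) and use (15). ∎

**Proof of Lemma 2.2.** Take a maximal subset of $U$ for which the balls $B(x,r(x)/3)$ are disjoint; it is countable. For every $\xi\in U$ it contains a point $x$ with $3|\xi-x|<r(\xi)+r(x)\le2r(x)+|\xi-x|/100$. Hence $|\xi-x|<r(x)$.

If $x\sim y$, then $|x-y|\le6r(x)+0.03|x-y|$. So $|x-y|\le7r(x)$ and $r(y)\ge r(x)/2$. The balls $B(y,r(x)/6)$ with $y\sim x$ are disjoint and contained in $B(x,8r(x))$, so there are at most $48^p$ of them. ∎

**Proof of Lemma 2.3.** Let $\psi(\lambda)=\lambda+\max\{-1,\min\{1,\lambda/t\}\}$. By (F1), $Y\mapsto\psi(Y)$ is a bi-Lipschitz bijection of the symmetric matrices. It moves each matrix by at most $1$ in operator norm. At almost every $Y$, with eigenvalues $\lambda_i$, its Jacobian is

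$$\prod_i\psi'(\lambda_i)\prod_{i<l}\frac{\psi(\lambda_i)-\psi(\lambda_l)}{\lambda_i-\lambda_l}.$$

All factors are at least $1$. If $j$ eigenvalues lie in $[-t,t]$, then $j(j+1)/2$ of the factors are at least $1/t$.

Let $\mathbb B$ be the unit ball of the operator norm, and let $\mathcal E\subseteq\Sigma+\mathbb B$ be the set of matrices with at least $j$ eigenvalues in $[-t,t]$. Since $\psi(\mathcal E)\subseteq\Sigma+2\mathbb B$, the change of variables formula gives

$$t^{-j(j+1)/2}\operatorname{vol}(\mathcal E)\le2^{d(d+1)/2}\operatorname{vol}(\mathbb B)\le2^{d^2}\operatorname{vol}(\mathbb B).\qquad∎$$
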